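\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=165mm,top=22mm,bottom=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}

\title{The minimum number of choice sets in optimal two-level partial profile designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every profile strength $\rho$ and every sufficiently large number $n$ of factors, we show that the smallest optimal partial profile paired choice design has $n+jn/\gcd(n,\rho)$ choice sets, where $0\le j\le 3$. We determine $j$ exactly, apart from two explicit families in which two consecutive values remain possible. When $n$ and $\rho$ are coprime, we find all possible sizes of an optimal design. Bounds under the broader main effects model are also given.
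\end{abstract}

\section{Introduction}

In a paired choice experiment, a respondent sees $N$ pairs of profiles described by $n$ two-level factors and selects one profile from each pair. To keep the task manageable, a partial profile design lets only $\rho$ factors differ within a pair. The number $\rho$, called the profile strength, reflects what a respondent can compare at once, so it does not grow with $n$. We ask how few pairs an optimal design can have.

Gro{\ss}mann and Schwabe (2015) survey the subject. Write $g=\gcd(n,\rho)$. The construction of Gra{\ss}hoff et al.\ (2004), known as \emph{Method-H}, needs $nh(\rho)/g$ pairs, where $h(\rho)$ is the least Hadamard order that is at least $\rho$. The main theorem of Manna and Das (2015), their \emph{Method-W}, needs $n\nu/\gcd(n,\nu)$ pairs, where $\nu\le n$ is the order of a weighing matrix of weight $\rho$. If $n>\rho$ is prime and $\rho$ is not a square, both methods use at least $\rho n$ pairs.

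Two extreme cases have been studied much further. Optimal designs with $N=n$ are weighing matrices. For fixed weight their existence is settled in all large orders (Geramita and Seberry, 1979; Ghaderpour, 2016), and Mac\'ias-Quintero (2026) gives examples of every weight for $4\mid n\le108$. Optimal designs with $\rho=n$ are partial Hadamard matrices, for which Young (2026) obtains $N=n+O(n^{3/4})$. These results do not give the minimum when $\rho<n$ and no weighing matrix of order $n$ and weight $\rho$ exists.

We treat this case for every $\rho$ and all $n\ge n_0(\rho)$. Theorem \ref{exist} shows that a short list of necessary conditions on $N$ is also sufficient, outside two specified ranges. Theorem \ref{min} deduces that the minimum is $n+jn/g$ with $0\le j\le3$. It gives $j$ exactly, except in two families with $g\ge\rho/2$, where $j$ is found to within one. For example, for a large prime $n$ and nonsquare $\rho$, the minimum is $4n$ if $\rho\equiv3\pmod 4$ and $2n$ otherwise. We do not estimate $n_0(\rho)$, and we consider only choice sets of size two.

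Section 2 describes the information matrix and derives the necessary conditions. Section 3 treats the main effects model, and Section 4 the broader main effects model.

\section{General set-up and the information matrix}

Code the two levels of each factor as $\pm1$. The \emph{weight} of a vector is its number of nonzero entries. The $p$-th choice set can be written as $(c_p+x_p,\,c_p-x_p)$. Here $x_p\in\{0,\pm1\}^n$ is a row vector of weight $\rho$, and $c_p$ is $\pm1$ where $x_p$ vanishes and $0$ elsewhere. The \emph{difference matrix} $X$ has rows $x_1,\dots,x_N$.

Under the multinomial logit model with equally attractive options, the information matrix for the main effects is $X'X/(N2^n)$. As in Manna and Das (2015), we call the design \emph{optimal} if
\[
X'X=rI_n,\qquad r=N\rho/n .
\]
Such a design is universally optimal in the sense of Kiefer (1975), and we call $X$ a \emph{$(\rho,r)$-matrix}. Choice sets may be repeated. However, a row occurs in $X$ at most $r$ times up to sign, so when $r\le2^{n-\rho}$ the $c_p$ can be chosen to make all choice sets distinct. The case $\rho=1$ is trivial, and we assume $\rho\ge2$. All matrices used in the constructions have entries $0,\pm1$.

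A \emph{weighing matrix} $W(\nu,k)$ is such a matrix of order $\nu$ with $W'W=kI$. If $B$ is a symmetric $W(\nu,k)$, then
\begin{equation}\label{double}
\begin{pmatrix}B&I\\ I&-B\end{pmatrix}
\end{equation}
is a symmetric $W(2\nu,k+1)$. Applying this $k$ times to the matrix $(0)$ gives the well-known signed cube $Q_k$, used for instance by Huang (2019). It is a $W(2^k,k)$ indexed by the subsets of $\{1,\dots,k\}$, and an entry is nonzero exactly when the two subsets differ in one element.

The next lemma is known (Geramita and Seberry, 1979; Ghaderpour, 2016). Zero counts as a square.

\begin{lemma}\label{known}
If a $W(\nu,k)$ exists, then $k$ is a square when $\nu$ is odd, and a sum of two squares when $\nu\equiv2\pmod4$. For fixed $k$ and all sufficiently large $\nu$, these conditions are sufficient. In particular, a $W(\nu,k)$ exists for every large multiple $\nu$ of $4$.
\end{lemma}

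We now list the necessary conditions. The first two come from parity counts of a kind familiar from Bhaskar Rao designs (Seberry, 1984).

\begin{lemma}\label{nec}
If an optimal design exists, then the following hold.
\begin{enumerate}
\item[(i)] $r=N\rho/n$ is an integer, $r\ge\rho$, and $r(\rho-1)$ is even.
\item[(ii)] $N$ is even if $\rho\equiv2\pmod4$ or $\rho\equiv5\pmod8$, and $4\mid N$ if $\rho\equiv3\pmod4$.
\item[(iii)] If $r\in\{\rho,\rho+1\}$, then $r$ is a square when $N$ is odd, and a sum of two squares when $N\equiv2\pmod4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each column of $X$ has weight $r$, and $N\ge n$ by rank. The supports of two orthogonal columns share an even number of rows. For a fixed column, these numbers sum to $r(\rho-1)$.

(ii) The row sums of $X$ have the parity of $\rho$, and their squares add up to $\mathbf 1'X'X\mathbf 1=N\rho$. Hence $4\mid N\rho$ for even $\rho$, and $N\equiv N\rho\pmod8$ for odd $\rho$.

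(iii) By Lemma \ref{known}, it suffices to find a $W(N,r)$. For $r=\rho$, take $X$. For $r=\rho+1$, the matrix $rI-XX'$ is nonnegative definite of rank $N-n$, with integer entries and unit diagonal. It is therefore the Gram matrix of unit vectors, any two of which are equal, opposite or orthogonal. Thus it equals $BB'$, where $B$ is $N\times(N-n)$ and has a single nonzero entry $\pm1$ in each row. Then $(X\ B)$ is a $W(N,r)$.
\end{proof}

Given $n$ and $\rho$, we call $N$ \emph{admissible} if it satisfies (i)--(iii).

\section{Optimal designs under the main effects model}

Fix $\rho$ and $r>\rho$. Let $\Gamma$ be the subgroup of $\mathbb Z$ generated by the numbers of rows of $(\rho,r)$-matrices. These numbers are closed under addition, by direct sums. Hence every sufficiently large element of $\Gamma$ is the number of rows of a $(\rho,r)$-matrix, and our task is to show that admissible values of $N$ lie in $\Gamma$.

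We first allow building blocks to occur with negative multiplicities, and then add a positive solution to remove the negative terms. This general plan comes from the theory of block designs (Graver and Jurkat, 1973; Wilson, 1973).

Call a matrix \emph{balanced} if its rows can be divided into pairs, each of total weight $\rho$. The first lemma uses the sum-and-difference step of Sylvester's construction.

\begin{lemma}\label{pair}
Suppose that $Z'Z+2Y'Y=rI$, that every row of $Z$ has weight $\rho$, and that $Y$ is balanced. Then the total number of rows of $Z$ and $Y$ lies in $\Gamma$. Here $Z$ may have no rows.
\end{lemma}

\begin{proof}
Take $k\ge2$ copies of $(Z,Y)$ on disjoint sets of columns. For each pair $(x,y)$ of rows of $Y$ and each $i$ modulo $k$, replace $x$ in copy $i$ and $y$ in copy $i+1$ by their sum and their difference. The two supports are disjoint, so the new rows have entries $0,\pm1$ and weight $\rho$. Since
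\[
(x+y)'(x+y)+(x-y)'(x-y)=2x'x+2y'y,
\]
these rows and the copies of $Z$ form a $(\rho,r)$-matrix. Now subtract the numbers of rows for $k=3$ and $k=2$.
\end{proof}

In the following lemmas, either $r$ is even and $w=r/2$, or $r$ and $\rho$ are odd, $r\ge3\rho$ and $w=(r-\rho)/2$. We define an integer $\ell$ and the \emph{height} of a row as follows.
\begin{itemize}
\item[] Case I, $w\ge\rho$: put $\ell=\rho$, and let the height be the weight.
\item[] Case II, $w<\rho$: put $\ell=2w-\rho$, and let the height be $w$ minus the weight.
\end{itemize}
In both cases $1\le\ell\le w$, and two rows have total weight $\rho$ exactly when they have total height $\ell$. Odd $r$ always falls under Case I.

A \emph{frame} is a matrix $Y$ with $Y'Y=wI$ whose heights all lie in $[0,\ell]$. In Case I we allow zero rows, and also frames with no columns. Direct sums of frames are frames.

To \emph{mark} a set $S$ of columns of a $W(\nu,w)$ means to keep only these columns in Case I, and to delete them in Case II. Either way, the height of a resulting row is the number of nonzero entries that it had in $S$. If these numbers are at most $\ell$, we obtain a frame.

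Let $\e_0,\dots,\e_\ell$ be the standard basis of $\mathbb Z^{\ell+1}$. If $Y$ has $v_a$ rows of height $a$ for $0\le a\le\ell$, and no other rows, put $\pi(Y)=\sum_a v_a\e_a$. Let $\Lambda$ be the group generated by the vectors $\pi(Y)$ of frames. Let $P$ be the group generated by the vectors $\p_a=\e_a+\e_{\ell-a}$. Thus $P$ consists of the symmetric vectors whose middle coordinate, if there is one, is even, and $Y$ is balanced exactly when $\pi(Y)\in P$.

Our first aim is to show that every frame extends to a balanced one. A \emph{splitting} is a list of integers from $[0,\ell]$ whose sum is $w$ and whose length is $2^k$ for some $k\ge0$.

\begin{lemma}\label{phi}
Let $\phi:\{0,\dots,\ell\}\to\mathbb R$ satisfy $\phi(\ell-a)=-\phi(a)$ and $\phi(0)\ge0$. Suppose that $\sum_i\phi(d_i)\ge0$ for every splitting $(d_i)$, with equality if $\ell=w$. Then $\phi=0$.
\end{lemma}

\begin{proof}
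First let $\ell=w$. The splitting $(w)$ gives $\phi(w)=\phi(0)=0$. The splitting $(a,1,w-a-1,0)$ then gives $\phi(a+1)=\phi(a)+\phi(1)$ for $0\le a<w$. So $\phi$ is linear and vanishes at $w$, and hence is zero.

Now let $\ell<w$, and suppose that $M=\max\phi=-\min\phi$ is positive. Let $t$ be the power of two with $t\ell<w\le2t\ell$. Write $w=(t+i)\ell+s$, where $0\le i<t$ and $1\le s\le\ell$. For $s\le a\le\ell$, take the splitting made of $a$, $\ell+s-a$, $t+i-1$ copies of $\ell$, and $t-i-1$ zeros. It gives $\phi(a)-\phi(a-s)-2i\phi(0)\ge0$, so
\begin{equation}\label{mono}
\phi(a)\ge\phi(a-s)\qquad(s\le a\le\ell).
\end{equation}

\emph{Claim.} Suppose that $\phi(d)=-M$, which forces $d\ge1$, and that $2d<w$. Let $u\ge2$ be the power of two with $ud<w\le2ud$, and put $f=w-ud$. Then $f<d$, and $\phi=M$ on $[0,f]$.

To see this, take any $u$ integers in $[0,d]$ with sum $f$. Together with $u$ copies of $d$ they form a splitting, so $\phi$ equals $M$ at each of them. If $f\ge d$, one of them could be chosen equal to $d$, which is impossible. So $f<d$, and the choices $(a,f-a,0,\dots,0)$ prove the claim.

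By \eqref{mono}, the minimum of $\phi$ is attained at some $d<s$. Since $2s\le w$, the claim gives $\phi(0)=M$, and therefore $\phi(\ell)=-M$.

If $w>2\ell$, apply the claim again with $d=\ell$. Then $u=t$ and $f=i\ell+s<\ell$, so $f=s$ and $\phi=M$ on $[0,s]$. By \eqref{mono}, $\phi=M$ everywhere, a contradiction.

If $w\le2\ell$, then $w=\ell+s$. The splitting $(a,s-a,0,\ell)$ gives $\phi(a)\ge\phi(a+\ell-s)$ for $0\le a\le s$. Together with \eqref{mono}, this shows that $\phi$ does not decrease when we add $s$ to its argument and reduce modulo $\ell$ into $[1,\ell]$. Starting from $0$, such steps eventually reach $\ell$. Hence $\phi(\ell)\ge\phi(0)$, again a contradiction.
\end{proof}

\begin{lemma}\label{complete}
For every frame $Y$ there is a frame $Y^*$ such that $Y\oplus Y^*$ is balanced.
\end{lemma}

\begin{proof}
Take a splitting and index it as $(d_\gamma)$, $\gamma\in\mathbb Z_2^k$. Label the elements of $\{1,\dots,w\}$ so that exactly $d_\gamma$ of them have label $\gamma$. Colour each subset by the sum of its labels, as in the usual colouring of a cube by syndromes. If we mark the columns of $Q_w$ of colour $\beta$, then a row of colour $\alpha$ has height $d_{\alpha+\beta}$. The direct sum of these frames over all $\beta$ has
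\[
\pi=2^w\sum_\gamma\e_{d_\gamma}.
\]
Marking no columns gives $\pi=2^w\e_0$. If $\ell=w$, we may also mark the complementary sets of columns, which replaces every height $a$ by $\ell-a$.

Consider the convex cone in $\mathbb R^{\ell+1}$ generated by the vectors $\pm\p_a$ and the vectors $\pi$ of all frames. If a linear functional is nonnegative on this cone, its values $\phi(a)$ at the $\e_a$ satisfy the hypotheses of Lemma \ref{phi}, so it is zero. Hence the cone is the whole space.

In particular, $-\pi(Y)$ is a nonnegative combination of finitely many generators. All these vectors are integral, so the coefficients can be taken rational. Clearing denominators gives an integer $q\ge1$ and a frame $Y_1$ with $q\pi(Y)+\pi(Y_1)\in P$. Let $Y^*$ be the direct sum of $Y_1$ and $q-1$ copies of $Y$.
\end{proof}

Next we find enough elements of $\Lambda$. For $z\in\mathbb Z^{\ell+1}$ put
\[
\mu_0(z)=\sum_a z_a,\qquad \mu_1(z)=\sum_a az_a,\qquad \mu_2(z)=\sum_a\binom a2z_a .
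\]

\begin{lemma}\label{lattice}
Suppose that $w\mid\mu_1(z)$ and that $\mu_2(z)$ is even. Then $z\in\Lambda$ under any one of the following assumptions:
\begin{enumerate}
\item[(a)] Case I holds;
\item[(b)] $\ell\ge2$ and $\mu_0(z)$ is even;
\item[(c)] $4\mid\mu_0(z)$, or $\mu_0(z)$ is even and $w$ is a sum of two squares.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be the group of vectors with $w\mid\mu_1$ and $2\mid\mu_2$. A frame obtained by marking a set $S$ has $\pi\in L$. Indeed, $\mu_1=w|S|$, and $\mu_2$ is the sum over pairs of columns in $S$ of the number of rows they share, and each such number is even.

For $1\le a\le\ell$, mark the columns $\{1\},\dots,\{a\}$ of $Q_w$. Row $\emptyset$ has height $a$, and every other row has height at most $\min(a,2)$. Subtracting $2^w\e_0$ from the vector $\pi$ of this frame gives $z^{(a)}\in\Lambda\cap L$ with $\mu_0=0$. Explicitly,
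\[
z^{(1)}=w(\e_1-\e_0),\qquad z^{(2)}=2\e_2+(2w-4)\e_1-(2w-2)\e_0,
\]
and for $a\ge3$ the vector $z^{(a)}-\e_a$ is supported on $\{0,1,2\}$.

Let $z\in L$ have $\mu_0(z)=0$. Use the $z^{(a)}$ with $a\ge3$ to clear the coordinates above $2$. Coordinate $2$, if present, now equals $\mu_2$. It is even, so $z^{(2)}$ clears it. What remains is a multiple of $z^{(1)}$. Thus $z\in\Lambda$.

It therefore suffices to find an element of $\Lambda\cap L$ with the required value of $\mu_0$. For (a), a zero row gives $\e_0$. For (c), Lemma \ref{known} gives $4\e_0$, and gives $2\e_0$ when $w$ is a sum of two squares.

For (b), we may assume Case II. Delete the columns $\{1\},\dots,\{w\}$ of $Q_w$, and then delete row $\emptyset$, which has become zero. This leaves a frame $Y$ with $2^w-1$ rows, of which $\binom w2$ have height $2$ and the rest have height $0$. The vector $2\bigl(2^w\e_0-\pi(Y)\bigr)$ lies in $\Lambda\cap L$ and has $\mu_0=2$.
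\end{proof}

A \emph{seed} is a pair $(Z,Y_0)$ with $Z'Z+2Y_0'Y_0=rI$, in which the rows of $Z$ have weight $\rho$ and the heights of $Y_0$ lie in $[0,\ell]$. We write $N_Z$ for the number of rows of $Z$. The empty seed, with no rows or columns, is allowed.

\begin{lemma}\label{seed}
Let $(Z,Y_0)$ be a seed, and let $v\in P$ be such that $z=v-\pi(Y_0)\in\Lambda$.
\begin{enumerate}
\item[(a)] If $r$ is even, then $N_Z+\mu_0(v)\in\Gamma$.
\item[(b)] If $r$ is odd and $\mu_1(z)=wn_1$ with $4\mid n_1$, then $N_Z+\mu_0(v)+n_1\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=\pi(Y^+)-\pi(Y^-)$ with frames $Y^\pm$. By Lemma \ref{complete}, choose $Y^*$ so that $Y_2=Y^-\oplus Y^*$ is balanced. Then $Y_1=Y_0\oplus Y^+\oplus Y^*$ has $\pi(Y_1)=v+\pi(Y_2)\in P$. So $Y_1$ is balanced, and its number of rows minus that of $Y_2$ is $\mu_0(v)$.

(a) Apply Lemma \ref{pair} to $Y_1$ together with $Z$, padded by zero columns. Apply it also to $Y_2$ alone, and subtract.

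(b) In Case I, the number of columns of a frame is $\mu_1(\pi)/w$. So if $Y_2$ has $\nu$ columns, then $Y^+\oplus Y^*$ has $\nu+n_1$. A balanced frame with at least one column exists by Lemma \ref{complete}. By adding it to $Y^*$, and then adding copies of the new $Y_2$, we can make $\nu$ an arbitrarily large multiple of $4$. Since $\rho+2w=r$, Lemmas \ref{known} and \ref{pair} apply to the pairs $(Z\oplus W(\nu+n_1,\rho),\,Y_1)$ and $(W(\nu,\rho),\,Y_2)$. Subtract again.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{exist}
For every $\rho\ge2$ there is an $n_0(\rho)$ with the following property. If $n\ge n_0(\rho)$ and $N$ is admissible, then an optimal design with $N$ choice sets exists, except possibly when $r=N\rho/n$ satisfies one of the following:
\begin{enumerate}
\item[(E1)] $r$ is odd and $\rho<r<3\rho$;
\item[(E2)] $r=\rho+2$ and $N$ is odd.
\end{enumerate}
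In particular, for $n\ge n_0(\rho)$, admissibility is necessary and sufficient whenever $N\ge3n$, and for every $N$ when $\gcd(n,\rho)=1$.
\end{theorem}

\begin{proof}
Lemma \ref{known} covers $r=\rho$. In Steps 1--3 we fix $r>\rho$ and show that every admissible $N$ outside (E1) and (E2) lies in $\Gamma$. Let $F$ be the circulant $W(7,4)$ with first row $(-1,1,1,0,1,0,0)$. Note that $\p_0$ and $\p_1$ both have $\mu_0=2$ and $\mu_1=\ell$, while
\begin{equation}\label{switch}
\mu_2(\p_0)=\binom\ell2,\qquad\mu_2(\p_0)-\mu_2(\p_1)=\ell-1 .
\end{equation}

\emph{Step 1: $r$ and $N$ are even.} Use the empty seed and $v=(N/2)\p_0$. Since $N\rho/2=nw$ and $\ell\equiv\pm\rho\pmod w$, we have $w\mid\mu_1(v)$.

If $\ell$ is even, we make $\mu_2(v)$ even by adding $\p_1-\p_0$ when necessary. Suppose that $\ell$ is odd, so that $\rho$ is odd. If $4\mid N$, then $\mu_2(v)$ is even. If $N\equiv2\pmod4$, then $w$ is odd, so $\ell\equiv\rho\pmod4$. Condition (ii) gives $\rho\equiv1\pmod4$, and again $\mu_2(v)$ is even.

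For $\ell\ge2$, Lemma \ref{lattice}(b) gives $v\in\Lambda$. For $\ell=1$ we have $r=\rho+1$. By (iii), either $4\mid N$, or $2w$ and hence $w$ is a sum of two squares, so Lemma \ref{lattice}(c) applies. In both cases Lemma \ref{seed}(a) gives $N\in\Gamma$.

\medskip
\emph{Step 2: $r$ is even and $N$ is odd.} Since $N\rho=nr$, the strength $\rho$ is even, and (ii) gives $\rho=4t$. As (E2) is excluded, $w=2t+s$ with $s\ge2$. Thus $\ell$ is even and $\ell\ge4$.

Apply \eqref{double} $s$ times to $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)\otimes Q_t$. The result is a weighing matrix of weight $w$, indexed by triples $(b,T,E)$ with $b\in\{0,1\}$, $T\subseteq\{1,\dots,t\}$ and $E\subseteq\{1,\dots,s\}$. Row $(b,T,E)$ is nonzero exactly in the columns $(b',T\triangle\{i\},E)$ and $(b,T,E\triangle\{j\})$, for all $b',i,j$. Put
\[
K=\{(0,\{i\},\emptyset):i\le t\},\qquad
D=\{(1,\{i\},\emptyset):i\le t\}\cup\{(b,\emptyset,\{j\}):b\in\{0,1\},\ j\le s\}.
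\]
The rows $(0,\emptyset,\emptyset)$ and $(1,\emptyset,\emptyset)$ vanish outside $K\cup D$, and they have equal nonzero entries in $K$. The only other rows that can meet $K\cup D$ have one of the forms
\[
(b,\{i,i'\},\emptyset),\qquad(b,\{i\},\{j\}),\qquad(b,\emptyset,\{j,j'\}).
\]
Each of these has at most two nonzero entries in $K$ and at most three in $D$.

Keep only $K$ in Case I, and delete $D$ in Case II. The resulting matrix has orthogonal columns of weight $w$. It has two equal rows of weight $t$, and an even number of other rows, all of height at most $3$.

Take seven copies on disjoint sets of columns, and let $y_j$ be the repeated row of copy $j$. Let $Z$ have the seven rows $\sum_jF_{ij}y_j$, each of weight $4t=\rho$. Let $Y_0$ consist of the rows of the seven copies other than these fourteen. Since $Z'Z=4\sum_jy_j'y_j$, the pair $(Z,Y_0)$ is a seed.

Take $v=\frac{N-7}2\p_0$, adding $\p_1-\p_0$ if necessary so that $z=v-\pi(Y_0)$ has even $\mu_2$. This is possible by \eqref{switch}. Also $\mu_0(z)$ is even. Put $\varepsilon=1$ in Case I and $\varepsilon=-1$ in Case II. Modulo $w$, each height is $\varepsilon$ times the corresponding weight, $\ell\equiv\varepsilon\rho$, and the total weight of $Y_0$ is $-14t=-7\rho/2$. Hence
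\[
\mu_1(z)\equiv\varepsilon\Bigl(\frac{(N-7)\rho}2+\frac{7\rho}2\Bigr)=\varepsilon nw\equiv0\pmod w .
\]
Lemmas \ref{lattice}(b) and \ref{seed}(a) give $N\in\Gamma$.

\medskip
\emph{Step 3: $r$ is odd and $r\ge3\rho$.} By (i), $\rho$ is odd, so $N$ and $n$ are divisible by the same powers of two. We first construct a seed with $\nu_0\equiv n\pmod4$ columns and with $\mu_2(\pi(Y_0))$ even. If $4\mid n$, take the empty seed.

Otherwise (ii) gives $\rho=\rho_0+8u$ with $\rho_0\in\{1,5\}$, and $n\equiv2\pmod4$ if $\rho_0=5$. Let $W_0$ be a $W(b,\rho_0)$, namely $(1)$ with $b=1$ or the conference matrix with $b=6$. It is enough to find a seed with even $\mu_2$ whose number of columns is congruent to $7b$ modulo $4$, because we can then take a direct sum of at most three copies. Rows of weight one may be appended to $Y_0$ without changing $\mu_2$. So we need only make $Z'Z+2Y_0'Y_0$ diagonal, with odd diagonal entries at most $3\rho$. If $u=0$, then $b=6$ and $Z=W_0$ does this.

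For $u\ge1$, choose a multiple $\nu$ of $4$ for which $W(\nu,u)$ and $W(21b\nu,\rho)$ exist. Let $R$ have rows
\[
(0,1,-1),\quad(-1,0,1),\quad(1,-1,0),\quad(1,1,1),
\]
so that $R'R=3I$. Let $V$ be the direct sum of $7b$ copies of $R\otimes W(\nu,u)$, indexed by $(\beta,j)$ with $1\le\beta\le b$ and $1\le j\le7$. Then $V'V=3uI$, and the rows of $V$ have weight at most $3u\le\rho$. In copy $(\beta,j)$ choose three rows $y_{\beta j1},y_{\beta j2},y_{\beta j3}$ of weight $2u$ whose sum is zero. Let $Y_0$ contain each unchosen row of $V$ twice.

Add seven blocks of $b$ new columns, on which $Y_0$ is zero. For $1\le\beta\le b$, $1\le i\le7$ and $1\le a\le3$, let $Z$ have a row that equals $\sum_jF_{ij}y_{\beta ja}$ on the old columns, equals row $\beta$ of $W_0$ on block $i$, and is zero elsewhere. Its weight is $8u+\rho_0=\rho$.

Old and new columns of $Z$ are orthogonal, because $\sum_ay_{\beta ja}=0$. Hence $Z'Z+2Y_0'Y_0=12uI\oplus3\rho_0I$. Append to $Z$ the rows of a $W(21b\nu,\rho)$ placed on the old columns. The diagonal entries become $12u+\rho$ and $3\rho_0$, which are odd and at most $3\rho$. There are $21b\nu+7b$ columns, and $\mu_2(\pi(Y_0))$ is even because every row was taken twice. This gives the required seed.

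Taking traces in the definition of a seed gives $N_Z\rho+2\mu_1(\pi(Y_0))=r\nu_0$. In particular, $N_Z\equiv\nu_0\equiv N\pmod2$. Put
\[
n_1=n-\nu_0,\qquad q=(N-N_Z-n_1)/2,\qquad v=q\p_0,\qquad z=v-\pi(Y_0).
\]
Then $4\mid n_1$, and $2\mu_1(z)=N\rho-n_1\rho-r\nu_0=(r-\rho)n_1$, so $\mu_1(z)=wn_1$. Also $\mu_2(z)\equiv q\binom\rho2\pmod2$. This is even if $\rho\equiv1\pmod4$. If $\rho\equiv3\pmod4$, then $4$ divides both $N$ and $n$, the seed is empty, and $q$ is even. Lemmas \ref{lattice}(a) and \ref{seed}(b) now give $N_Z+2q+n_1=N\in\Gamma$.

\medskip
\emph{Step 4: the threshold does not depend on $N$.} Choose $n_0(\rho)$ to serve the finitely many values $r<7\rho$. Let $n\ge n_0(\rho)$, and let $N\ge7n$ be admissible. Then $4n$ and $N-4n$ are both admissible. Both are at least $3n$, so neither falls under (E1) or (E2). By induction on $N$, optimal designs of these two sizes exist, and their union is optimal.

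Finally, if $\gcd(n,\rho)=1$, then $N\in\{n,2n\}$ or $N\ge3n$, so neither exception occurs.
\end{proof}

Let $N_{\min}(n,\rho)$ be the least number of choice sets in an optimal design.

\begin{theorem}\label{min}
Let $\rho\ge2$, $n\ge n_0(\rho)$ and $g=\gcd(n,\rho)$. Then
\[
N_{\min}(n,\rho)=n+jn/g\qquad\text{with }j\in\{0,1,2,3\}.
\]
We have $j=0$ exactly when $4\mid n$, or $n$ is even and $\rho$ is a sum of two squares, or $\rho$ is a square. In all other cases $j$ is as shown in Table \ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The value of $j$ when no $W(n,\rho)$ exists.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|}
\hline
$n$ & Further conditions & $j$\\ \hline
$n\equiv2\pmod4$ & $\rho$ odd & 1\\
 & $\rho\equiv2\pmod4$ & 2\\
 & $4\mid\rho$, $\rho\ne2g$ & 1\\
 & $4\mid\rho$, $\rho=2g$ & 1 or 2\\ \hline
$n$ odd & $g\equiv3\pmod4$ & 1\\
 & $g\equiv1\pmod4$, $\rho\equiv3\pmod4$ & 3\\
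 & $g\equiv1\pmod4$, $\rho\not\equiv3\pmod4$, $\rho\ne g$ & 1\\
 & $\rho=g\equiv5\pmod8$ & 3\\
 & $\rho=g\equiv1\pmod8$, $\rho+1$ a sum of two squares & 1\\
 & $\rho=g\equiv1\pmod8$, $\rho+1$ not a sum of two squares & 2 or 3\\ \hline
\end{tabular}
\end{table}

\begin{proof}
By (i), the only candidates are $N=(g+j)n/g$ with $j\ge0$, and then $r=(g+j)\rho/g$. The statement about $j=0$ is Lemma \ref{known}. Suppose that $j=0$ is impossible. Every candidate with $4\mid N$ and $r$ even is admissible, and is attained by Theorem \ref{exist}.

Let $n\equiv2\pmod4$. If $\rho$ is odd, then $j=1$ gives $4\mid N$ and $r$ even. If $\rho$ is even, then $g\equiv2\pmod4$, so $j=2$ has these properties, while $j=1$ makes $N$ odd. This odd value is admissible exactly when $4\mid\rho$. In that case $r$ is even, and Theorem \ref{exist} applies unless $r=\rho+2$, that is, unless $\rho=2g$.

Let $n$ be odd. If $g\equiv3\pmod4$, then $j=1$ gives $4\mid N$ and $r$ even. If $g\equiv1\pmod4$, then $j=3$ has these properties, $j=2$ makes $N$ odd, and $j=1$ gives $N\equiv2\pmod4$ with $r$ even. For $\rho\equiv3\pmod4$, condition (ii) excludes $j=1$ and $j=2$. Otherwise $j=1$ is admissible, and is attained, unless $\rho=g$ and $\rho+1$ is not a sum of two squares. In that remaining case, $j=2$ is admissible exactly when $\rho\equiv1\pmod8$. Finally, if $\rho\equiv5\pmod8$, then $\rho+1\equiv6\pmod8$ is never a sum of two squares.
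\end{proof}

\begin{remark}
In both undecided rows of Table \ref{tab}, the smaller value has $N$ odd and $r=\rho+2$. We have not been able to decide whether it is attained. These rows first occur at $\rho=12$ and $\rho=41$, respectively. Thus the minimum is exact for all large $n$ when $\rho\le11$, and for every $\rho$ it is exact for all large $n$ with $g<\rho/2$.
\end{remark}

\begin{remark}
The proof uses signed cubes of order $2^w$, so the threshold it yields is far above practical values of $n$. The sum-and-difference step is nevertheless useful for small $n$, as the next example shows.
\end{remark}

\begin{exmp}
Let $\rho=6$. Let $A$ and $B$ be the circulants with first rows $(0,1,1)$ and $(0,1,-1)$, so that $W=\left(\begin{smallmatrix}A&B\\-B'&A'\end{smallmatrix}\right)$ is a $W(6,4)$. Let $Y$ have the six rows $(1,\pm1,0)$, $(1,0,\pm1)$, $(0,1,\pm1)$. Then $\left(\begin{smallmatrix}W&Y\\W&-Y\end{smallmatrix}\right)$ is a $12\times9$ $(6,8)$-matrix. Its direct sum with six columns of a Hadamard matrix of order $8$ is a $20\times15$ $(6,8)$-matrix.

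Next let $W_1$ be the direct sum of $W$ and a Hadamard matrix of order $4$. Let $W_2$ be a $W(10,2)$ with Hadamard blocks of order $2$ in the positions
\[
\{1,4\}^2,\quad\{2,3\}\times\{7,8\},\quad\{5,6\}\times\{9,10\},\quad\{7,8\}\times\{2,3\},\quad\{9,10\}\times\{5,6\}.
\]
The supports of $W_1$ and $W_2$ are disjoint, so the rows of $W_1+W_2$ and $W_1-W_2$ form a $20\times10$ $(6,12)$-matrix.

Lemma \ref{nec} excludes all smaller sizes. Hence
\[
N_{\min}(9,6)=12,\qquad N_{\min}(10,6)=20,\qquad N_{\min}(15,6)=20 .
\]
The corresponding designs of Manna and Das (2015) have $24$, $40$ and $40$ choice sets.
\end{exmp}

\section{Optimal designs under the broader main effects model}

Now let the two-factor interactions be present as nuisance parameters. Their difference matrix $U$ has entry $x_{pk}c_{pl}+x_{pl}c_{pk}$ in row $p$ and column $\{k,l\}$. The information matrix for the main effects becomes
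\[
\{X'X-X'U(U'U)^-U'X\}/(N2^n).
\]
It attains the optimum of Section 2 exactly when $X'X=rI$ and $X'U=0$. Following Manna and Das (2015), we then call the design optimal under the broader main effects model. They showed that an optimal design together with its complement has this property. The next result shows that, for $\rho<n$, this doubling is best possible when it starts from a design with $N=n$.

\begin{theorem}
Let $2\le\rho<n$, and let $N^{\rm b}_{\min}$ be the least size of an optimal paired design under the broader main effects model. Then
\[
2n\le N^{\rm b}_{\min}\le2N_{\min}(n,\rho).
\]
For $n\ge n_0(\rho)$, it follows that $N^{\rm b}_{\min}\le2n+6n/g$, and that $N^{\rm b}_{\min}=2n$ whenever $j=0$ in Theorem \ref{min}.
\end{theorem}

\begin{proof}
Using each row $x_p$ once with $c_p$ and once with $-c_p$ makes $X'U=0$. This is the construction of Manna and Das, and it gives the upper bound.

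For the lower bound, put $T_{hkl}=\sum_px_{ph}x_{pk}c_{pl}$. The condition $X'U=0$ says that $T_{hkl}=-T_{hlk}$ for $k\ne l$. This also holds for $k=l$, because $x_{pl}c_{pl}=0$. Since $T$ is symmetric in its first two indices,
\[
T_{hkl}=-T_{hlk}=-T_{lhk}=T_{lkh}=T_{klh}=-T_{khl}=-T_{hkl},
\]
so $T=0$.

Fix $l$, and let $X_0$, $X_+$ and $X_-$ consist of the rows of $X$ with $c_{pl}=0$, $1$ and $-1$, respectively. Then $X_0$ has $r$ rows, and $T=0$ gives
\[
X_+'X_+=X_-'X_-=\tfrac12(rI-X_0'X_0).
\]
The nonnegative definite matrix $X_0'X_0$ has trace $r\rho$, so it has the eigenvalue $r$ at most $\rho$ times. Thus $X_+$ and $X_-$ both have rank at least $n-\rho$, and $N-r\ge2(n-\rho)$. Since $N-r=N(n-\rho)/n$, we obtain $N\ge2n$. The remaining statements follow from Theorem \ref{min}.
\end{proof}

\section*{References}
\begingroup
\small\parindent=0pt\parskip=4pt

Geramita, A.V., Seberry, J., 1979. \emph{Orthogonal Designs: Quadratic Forms and Hadamard Matrices}. Marcel Dekker, New York.

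Ghaderpour, E., 2016. Some non-existence and asymptotic existence results for weighing matrices. arXiv:1602.07794.

Gra{\ss}hoff, U., Gro{\ss}mann, H., Holling, H., Schwabe, R., 2004. Optimal designs for main effects in linear paired comparison models. \emph{J. Statist. Plann. Inference} 126, 361--376.

Graver, J.E., Jurkat, W.B., 1973. The module structure of integral designs. \emph{J. Combin. Theory Ser. A} 15, 75--90.

Gro{\ss}mann, H., Schwabe, R., 2015. Design for discrete choice experiments. In: \emph{Handbook of Design and Analysis of Experiments}. CRC Press, Boca Raton.

Huang, H., 2019. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Ann. of Math.} 190, 949--955.

Kiefer, J., 1975. Construction and optimality of generalized Youden designs. In: \emph{A Survey of Statistical Design and Linear Models}. North-Holland, Amsterdam, 333--353.

Mac\'ias-Quintero, A., 2026. Explicit weighing matrices $W(n,k)$ for all $n\equiv0\pmod4$ with $4\le n\le108$, and all $1\le k\le n$. arXiv:2610.33976.

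Manna, S., Das, A., 2015. Optimal two-level designs for partial profile choice experiments. arXiv:1510.07800.

Seberry, J., 1984. Regular group divisible designs and Bhaskar Rao designs with block size three. \emph{J. Statist. Plann. Inference} 10, 69--82.

Wilson, R.M., 1973. The necessary conditions for $t$-designs are sufficient for something. \emph{Utilitas Math.} 4, 207--215.

Young, C., 2026. An asymptotic form of the Hadamard conjecture. arXiv:2612.12372.

\endgroup
\end{document}
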